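# SHORT PROOFS OF THE CONVERGENCE THEOREMS FOR THE NON-LOCAL MEANS FILTER

Claude

*Autonomous unpublished manuscript*

**Keywords:** Gaussian Noise, Denoising, Non-Local Means Filter, Law of Large Numbers, Central Limit Theorem.

**Abstract:** We give short, self-contained proofs of the two convergence theorems of Hu, Li and Liu for the Non-Local Means Filter. As in their work, the noise is i.i.d. Gaussian, the mean is taken over $n$ identically distributed patches of fixed size, and the weights omit the central pixels. The almost sure rate is obtained from a partition of the pixels into boundedly many classes, on each of which the normalized weighted noise is exactly standard normal. This argument uses no law of large numbers, and it improves $o(n^{-1/2+\varepsilon})$ to $O(\sqrt{\log n/n})$. For a stationary sequence of patches, the central limit theorem follows from one integration by parts.

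## 1 INTRODUCTION

The purpose of this note is to simplify the proofs of Theorems 2.1 and 2.2 of (Hu et al., 2012), which describe how fast the Non-Local Means Filter (NL-means) of (Buades et al., 2005) recovers a gray value when many similar patches are available.

We begin with the noise model. The original image $u$ is deterministic, and one observes
$$v(j)=u(j)+\eta_j ,$$
where the $\eta_j$ are independent with law $N(0,\sigma^2)$, $\sigma>0$. Pixels are indexed by $\mathbb Z^2$, so that the observed domain can grow.

The almost sure convergence of the mean over similar patches is the similarity principle of (Li et al., 2011). A rate and a limit law were announced in (Hu et al., 2012) and proved in (Hu et al., 2016). These are the only earlier proofs known to us; we refer to Section 2.2 of the preprint version. They proceed as follows.

1. Marcinkiewicz's strong law is extended to $l$-dependent sequences, and then to random weighted means.
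2. The result is applied with the reference patch replaced by a fixed vector.
3. The random reference patch is restored by Fubini's theorem, after some initial terms have been discarded.
4. The effect of the discarded terms is estimated.

For the limit law, the central limit theorem for stationary $l$-dependent sequences is quoted in addition.

Our proof of the rate needs none of these four steps. It uses the inequalities of Cauchy–Schwarz, Markov and Jensen, and the Borel–Cantelli lemma. Our proof of the limit law keeps the idea of fixing the reference patch from (Hu et al., 2016), but quotes no central limit theorem.

The tools have precedents. Splitting a dependent sum into classes goes back to (Hoeffding, 1963); see also (Janson, 2004) and, for NL-means, (Maleki et al., 2012). Conditioning on the pixels that determine the weights is used in (Jin et al., 2012), for a modified filter which computes its weights on one half of the image and averages over the other half. Here the conditioning is done class by class, so the filter need not be changed. Normal approximation by Gaussian integration by parts is a form of the method of (Stein, 1972), developed in (Chatterjee, 2009) and (Nourdin and Peccati, 2009). We apply it to characteristic functions, in the manner of (Tikhomirov, 1980).

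After stating the two theorems (cf. Section 2), we prove the almost sure rate (cf. Section 3) and the limit law (cf. Section 4). Neither proof depends on the other.

## 2 CONVERGENCE THEOREMS FOR SIMILAR PATCHES

Let $d$ be an odd integer, let $|\cdot|$ be the maximum norm on $\mathbb Z^2$, and put
$$K=\{h:0<|h|\le (d-1)/2\},\qquad \mathcal N_j^0=j+K,\qquad \mathcal N_j=\mathcal N_j^0\cup\{j\}.$$
(All that follows remains true if $K$ is replaced by a fixed subset, as happens when the reference window is cut by the border of the image.) The patch $v(\mathcal N_j)$ is the vector of the values of $v$ on the window $\mathcal N_j$, in lexicographical order.

**Definition 2.1** (Hu et al., 2012). *The patch $v(\mathcal N_j)$ is similar to $v(\mathcal N_i)$ when these two random vectors are equal in law.*

Taking expectations, we see that similarity gives
$$u(j+h)=u(i+h)\qquad\text{for all } h\in K\cup\{0\}. \tag{1}$$

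Fix a pixel $i$. Let $j_1,j_2,\dots$ be a deterministic sequence of distinct pixels whose patches are similar to $v(\mathcal N_i)$. Their windows may overlap in any way. As in (Hu et al., 2016), the limit $|I_i|\to\infty$ means that $I_i=\{j_1,\dots,j_n\}$ and $n\to\infty$. The estimator is
$$v^0(i)=\frac{\sum_{j\in I_i}w_j\,v(j)}{\sum_{j\in I_i}w_j},\qquad
w_j=\exp\Big(-\sum_{h\in K}b_h\big(v(i+h)-v(j+h)\big)^2\Big), \tag{2}$$
where the $b_h>0$ are arbitrary constants. The weight $w^0(i,j)$ of (Hu et al., 2012) is, in their notation, the case $b_h=a(i,i+h)/(2\sigma_r^2\sum_k a(i,k))$.

**Theorem 2.1.** *Almost surely, as $n=|I_i|\to\infty$,*
$$v^0(i)-u(i)=O\Big(\sqrt{\tfrac{\log n}{n}}\Big),$$
*with a random implied constant. In particular, $v^0(i)-u(i)=o(n^{-(1/2-\varepsilon)})$ almost surely for every $\varepsilon\in(0,\frac12]$.*

The second assertion is Theorem 2.1 of (Hu et al., 2012). The next statement is their Theorem 2.2, with $c_x>0$ sharpened to $c_x\ge\sigma$.

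**Theorem 2.2.** *Suppose moreover that the sequence of patches $(v(\mathcal N_{j_k}))_{k\ge1}$ is stationary, the order of the $j_k$ being lexicographical or any other. Let $\nu$ be the law of $v(\mathcal N_i^0)$. Then $\sqrt n\,(v^0(i)-u(i))$ converges in distribution to the law with density*
$$f(t)=\int_{\mathbb R^{K}}\frac1{\sqrt{2\pi}\,c_x}\,e^{-t^2/(2c_x^2)}\,\nu(dx),$$
*for a measurable function $x\mapsto c_x\in[\sigma,\infty)$.*

Unless otherwise indicated, sums over $j$ and $k$ run over $I_i$.

## 3 ALMOST SURE RATE OF CONVERGENCE

**Proof of Theorem 2.1.** Put $W=\sum_j w_j$. By (1),
$$v^0(i)-u(i)=\frac1W\sum_j w_j\eta_j,\qquad w_j=\exp\Big(-\sum_{h\in K}b_h(\eta_{i+h}-\eta_{j+h})^2\Big)\in(0,1].$$

Partition $I_i$ into at most $2d^2$ nonempty classes: each pixel of $I_i\cap\mathcal N_i$ forms a class by itself, and the other pixels are grouped according to their two coordinates modulo $d$. For each class $C$, the variable
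$$Z_C=\frac{\sum_{j\in C}w_j\eta_j}{\sigma\big(\sum_{j\in C}w_j^2\big)^{1/2}}$$
is exactly standard normal. Indeed, if $C=\{j\}$, then $Z_C=\eta_j/\sigma$. Otherwise $C$ meets neither $\mathcal N_i^0$ nor any $\mathcal N_j^0$ with $j\in C$, so the weights $w_j$, $j\in C$, are functions of the noise outside $C$. Given that noise, $Z_C$ is the scalar product of a fixed unit vector with the standard normal vector $(\eta_j/\sigma)_{j\in C}$.

The Cauchy–Schwarz inequality and $w_j^2\le w_j$ now give
$$\big(v^0(i)-u(i)\big)^2\le\frac{\sigma^2}{W^2}\Big(\sum_C Z_C^2\Big)\Big(\sum_j w_j^2\Big)\le\frac{\sigma^2}{W}\sum_C Z_C^2. \tag{3}$$

A standard normal variable $Z$ satisfies $\mathbb E e^{Z^2/4}=\sqrt2$, and for fixed $h$ the $n$ variables $\eta_{j+h}$ are independent. Hence, by Markov's inequality,
$$\mathbb P\big(Z_C^2>8\log n\big)\le\frac{\sqrt2}{n^2},\qquad
\mathbb P\Big(\sum_j\eta_{j+h}^2>4\sigma^2n\Big)\le\Big(\frac{\sqrt2}{e}\Big)^n .$$
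By the Borel–Cantelli lemma, almost surely, for all large $n$, neither event occurs for any class $C$ or any $h\in K$. For such $n$, Jensen's inequality and $(y-z)^2\le2y^2+2z^2$ yield
$$\frac Wn\ge\exp\Big(\frac1n\sum_j\log w_j\Big)\ge\exp\Big(-\sum_{h\in K}b_h\big(2\eta_{i+h}^2+8\sigma^2\big)\Big)=:\kappa .$$
The variable $\kappa$ is positive and does not depend on $n$. Thus (3) gives
$$\big(v^0(i)-u(i)\big)^2\le\frac{16\,d^2\sigma^2}{\kappa}\cdot\frac{\log n}{n}.\qquad\blacksquare$$

Notice that the order of the pixels played no role. This matters, because similar patches cannot always be listed as an $l$-dependent sequence. For a constant image and $d\ge3$, adjacent pixels would need indices differing by at most $l$. All pixels within distance $R$ of $j_1$ would then have indices at most $1+lR$, whereas their number grows like $R^2$. For such images the earlier argument also needs a two-dimensional splitting.

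## 4 CONVERGENCE IN DISTRIBUTION

Fix $x\in\mathbb R^K$, and set
$$g_j=\exp\Big(-\sum_{h\in K}b_h\big(x_h-v(j+h)\big)^2\Big),\qquad
M_n=\frac1n\sum_j g_j,\qquad S_n=\frac1{\sqrt n}\sum_j g_j\eta_j .$$
By (1), $g_j$ is the same function of $(\eta_{j+h})_{h\in K}$ for every $j\in I_i$. This function is smooth, takes values in $(0,1]$ and has bounded first derivatives. Note that $g_j$ does not involve $\eta_j$. Write $m=\mathbb E g_j>0$, $s_n=(\mathbb E S_n^2)^{1/2}$ and $\iota=\sqrt{-1}$.

The following lemma does not require stationarity.

**Lemma 4.1.** *We have $s_n\ge\sigma m$ for all $n$. As $n\to\infty$, $M_n\to m$ in probability, and*
$$\mathbb E e^{\iota tS_n}-e^{-s_n^2t^2/2}\to0\qquad\text{for every }t\in\mathbb R .$$

**Proof.** Since $g_j$ does not involve $\eta_j$, the expectation $\mathbb E[g_j\eta_j\eta_k]$ equals $\sigma^2m$ if $k=j$, and $0$ otherwise. By the Cauchy–Schwarz inequality,
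$$\sigma^2m=\mathbb E\Big[S_n\cdot\frac1{\sqrt n}\sum_k\eta_k\Big]\le s_n\sigma ,$$
which is the first claim.

Suppose that variables $Y_j$, $j\in I_i$, have second moments bounded uniformly in $j$ and $n$, and that $Y_j$ involves only the noise within distance $d$ of $j$. Then $Y_j$ and $Y_k$ are independent when $|j-k|>2d$, so
$$\operatorname{Var}\Big(\frac1n\sum_jY_j\Big)=O(1/n). \tag{4}$$
The choice $Y_j=g_j$ gives the second claim.

For the third, write $\partial_j=\partial/\partial\eta_j$. Integration by parts against the Gaussian density gives $\mathbb E[\eta_jF]=\sigma^2\,\mathbb E[\partial_jF]$ when $F$ is a smooth function of finitely many noise values, and $F$ and $\partial_jF$ grow at most polynomially. Take $F=g_j\psi(S_n)$, where $\psi(y)=y$ or $\psi(y)=e^{\iota ty}$, and sum over $j$. Since $\partial_jg_j=0$, we obtain
$$\mathbb E[S_n\psi(S_n)]=\mathbb E[T_n\psi'(S_n)],\qquad
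T_n=\frac{\sigma^2}{n}\sum_j g_j\Big(g_j+\sum_{k:\,j\in\mathcal N_k^0}\eta_k\,\partial_jg_k\Big). \tag{5}$$
The inner sum has fewer than $d^2$ terms. Each is bounded by a constant times $|\eta_k|$ and involves only the noise within distance $d$ of $j$. Hence $\operatorname{Var}T_n=O(1/n)$ by (4).

With $\psi(y)=y$, (5) says that $\mathbb E T_n=s_n^2$. With $\psi(y)=e^{\iota ty}$, it shows that $\varphi(t)=\mathbb E e^{\iota tS_n}$ satisfies
$$\big|\varphi'(t)+ts_n^2\varphi(t)\big|=\big|t\,\mathbb E[(T_n-s_n^2)e^{\iota tS_n}]\big|\le|t|\sqrt{\operatorname{Var}T_n}.$$
Since $\varphi(0)=1$, it follows that
$$\big|\varphi(t)-e^{-s_n^2t^2/2}\big|
=\Big|\int_0^t e^{-s_n^2(t^2-y^2)/2}\big(\varphi'(y)+ys_n^2\varphi(y)\big)\,dy\Big|
\le\frac{t^2}{2}\sqrt{\operatorname{Var}T_n}\to0.\qquad\blacksquare$$

**Proof of Theorem 2.2.** The centered variables $\xi_l=g_{j_l}\,(v(j_l)-u(i))$ are one fixed function of the successive patches, so they form a stationary sequence. Only finitely many windows meet $\mathcal N_{j_1}$, so only finitely many of the covariances $\gamma_l=\mathbb E[\xi_1\xi_{1+l}]$ are nonzero. Therefore
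$$s_n^2=\gamma_0+2\sum_{l=1}^{n-1}\Big(1-\frac ln\Big)\gamma_l$$
has a finite limit. Set $c_x=\lim s_n/m$. This is measurable in $x$, being a limit of continuous functions. By Lemma 4.1 and Lévy's continuity theorem, $c_x\ge\sigma$ and $S_n$ converges in distribution to $N(0,m^2c_x^2)$.

The pixels of $v$ are independent, so the conditional law of $v$ given $v(\mathcal N_i^0)=x$ is the law of the image obtained by overwriting $v(\mathcal N_i^0)$ with $x$. For this image, the pair $(w_j,\,v(j)-u(i))$ equals $(g_j,\eta_j)$, except for the finitely many $j$ whose windows meet $\mathcal N_i^0$. By (2), the conditional law of $\sqrt n\,(v^0(i)-u(i))$ is thus the law of
$$\frac{S_n+o(1)}{M_n+o(1)},$$
where both $o(1)$ terms tend to $0$ almost surely. By Slutsky's lemma, this ratio converges in distribution to $N(0,c_x^2)$. Integrating over $x$, we get by dominated convergence
$$\mathbb P\big(\sqrt n\,(v^0(i)-u(i))\le t\big)\to\int_{\mathbb R^K}\Phi(t/c_x)\,\nu(dx)=\int_{-\infty}^tf(y)\,dy ,$$
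where $\Phi$ is the standard normal distribution function. $\blacksquare$

Stationarity served only to make $s_n^2$ converge. For $j,k\in I_i$, the expectation $\mathbb E[g_j\eta_j\,g_k\eta_k]$ depends only on $k-j$. It vanishes if $k\notin\mathcal N_j$, because $\eta_k$ is then independent of the other three factors. So the conclusion of Theorem 2.2 also holds without stationarity, along any sequence $n\to\infty$ for which the proportions
$$\frac1n\,\big|\{j\in I_i:\ j+h\in I_i\}\big|,\qquad h\in K,$$
all converge. An example is a constant image observed on growing squares.

## 5 CONCLUSIONS

For i.i.d. Gaussian noise, both convergence theorems of (Hu et al., 2012) follow by direct computation from the omission of the central pixels in the weights. This omission makes the normalized class sums exactly Gaussian, which gives the almost sure rate $O(\sqrt{\log n/n})$ for any deterministic arrangement of the similar patches. It also gives the identity (5), from which the Gaussian mixture limit follows for stationary patches, and it shows that each component of the mixture has variance at least $\sigma^2$. Both proofs use the Gaussian assumption of the original theorems. They do not replace the general results of (Hu et al., 2016) on random weighted means with other distributions.
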